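# The Training SNR Required by Maximum Margin Channel Decoders under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum margin learning of a channel decoder adds each of $n$ noise samples to every codeword, and starts from the premise that some Mahalanobis nearest neighbor decoder separates the resulting dataset. We ask how large the training signal-to-noise ratio $P$ must be for this premise to hold at rate $R$. The noise is white Gaussian, the blocklength $d$ tends to infinity, and $n$ is subexponential in $d$ and at least a large constant times $d\log d$. For $P\ge2\sqrt2$ the threshold is exactly $R=\frac12\log P$. Below it, suitable codebooks give separable datasets with high probability. Above it, no codebook does, even though the decoder is chosen after the samples are seen. For smaller $P$ we determine the threshold within 2%. It is always below capacity, and at low rates the loss is between 4.25 and 4.35 dB. For rates of at least $3/4$ bit per dimension, we also determine the best attainable margin within a factor of two. The converse rests on a packing inequality for translates of an arbitrary set, which requires no lattice structure.

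## I. Introduction

Tsvieli and Weinberger [1] carried the support vector machine paradigm over to the learning of channel decoders. For an additive noise channel, their derivation begins with a dataset that some decoder classifies without error, and seeks the decoder of largest margin. They note that such a dataset is obtained once the training signal-to-noise ratio (SNR) is high enough. They also ask whether their convex lower bound on the margin can be tightened.

In this paper, we determine how high the training SNR has to be, and how large a margin any tightening could deliver. Our bounds hold for all codebooks, so they cannot be avoided by designing the code together with the learner.

### A. Separability and Reliable Decoding

Reliable communication asks that a typical codeword be decoded correctly under typical noise. Separability asks for more, because each noise sample is added to *all* the codewords. Among exponentially many codewords, some are strongly correlated with any given noise vector, and these too must be decoded correctly.

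The requirement is geometric. If $A$ is the set of noise vectors that harm no codeword, then the translates of $A$ by the codewords are disjoint. We are thus led to ask how many disjoint translates of a set of large Gaussian measure can be centered in a ball. A lattice with its Voronoi cell attains the rate $\frac12\log P$, while the channel coding converse allows $\frac12\log(1+P)$. The issue is whether any codebook can enter the gap between the two.

### B. Contributions

In Sec. II we formulate the problem. In Sec. III we state the packing inequality and develop it in five steps. In Sec. IV we apply it to learned decoders under white Gaussian noise, for $n$ at least a large constant times $d\log d$ and subexponential in $d$. We obtain:

- the exact separability threshold $\frac12\log P$ for $P\ge2\sqrt2$;
- upper and lower bounds whose ratio is at most $3e/8<1.02$ for all $P$;
- the best margin, up to a factor of two, at rates of at least $3/4$ bit.

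The exact threshold for $P<2\sqrt2$ is left open. Sec. V lists further questions, and the proofs appear in the appendixes.

### C. Other Related Work

Decoder learning from noise samples was analyzed in [2]. Guidelines for the training SNR appear in [1] and [3], without a converse.

Our achievability argument is the classical one for lattices [4]–[6]. Poltyrev's converse [5] limits the average density of an infinite constellation, but not the number of points in a particular ball. Loeliger [6] conjectured that lattice decoding cannot exceed $\frac12\log P$. Erez and Zamir [7] reached capacity with a receiver that scales the channel output; see [8] for the history, and [9] for a low-SNR converse for undithered lattice Gaussian codes. Our packing inequality covers unscaled lattice decoding, but the learning problem requires it for arbitrary finite sets.

For such sets, the closest bound we know, besides the channel coding converse, is the Gaussian shift argument behind the dual Sudakov inequality [10, Sec. 3.3], [11, Lemma 3.3]. It gives $R\le P/2$. We replace $1/2$ by $3/16=0.1875$, and no constant below $1/(2e)\approx0.1839$ is possible.

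We use Borell's reverse hypercontractivity [12] in the manner of [13], and the logarithmic Sobolev inequality of Fathi, Indrei and Ledoux [14]. Our extension of the latter to sub-Gaussian laws is in the spirit of [15], which relates near-extremizers to Gaussian mixtures, and uses a variational argument of the kind found in [16]. The interpolation in Step 5 is a form of the stochastic control method; see [17].

## II. Problem Formulation

### A. Notation Conventions

Logarithms are natural. We write $\gamma_s=\mathcal N(0,sI_d)$, with density $\varphi_s$, and $\gamma=\gamma_1$. The vectors $G,G'\sim\gamma$ are independent of each other and of everything else. Entropy, differential entropy and mutual information are $H$, $h$ and $I$. Relative entropy is $\mathsf D$. Fisher information and relative Fisher information are
$$\mathsf J(\mu)=\int\|\nabla\log\mu\|^2d\mu,\qquad \mathsf J(\mu\|\gamma)=\int\Big\|\nabla\log\frac{d\mu}{d\gamma}\Big\|^2d\mu .$$
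We identify a random vector with its law and its density. A vector $Y$ is *$t$-sub-Gaussian* if $\mathbb Ee^{\langle w,Y\rangle}\le e^{t\|w\|^2/2}$ for all $w$.

### B. Channel Model and Margin

The channel is $Y=X+Z$ with $Z\sim\gamma$. The training scale factor of [1] is absorbed into the codebook. A *$(d,R,P)$ codebook* is a finite set $C\subset\mathbb R^d$ of $m\ge e^{dR}$ points, each of squared norm at most $dP$. Thus $P$ is the training SNR.

Given independent noise samples $Z_1,\dots,Z_n$, the dataset consists of the $mn$ points $x+Z_i$, labeled by $x\in C$. A positive semidefinite matrix $S$ decodes $y$ to a minimizer of $(y-x)^TS(y-x)$. Let $\Delta=\{x-x':x,x'\in C,\ x\ne x'\}$. Call $S$ *admissible* if $S\delta\neq0$ for all $\delta\in\Delta$, and put $u^S_\delta=S\delta/\|S\delta\|$. The maximum margin of [1, Claim 2] is
$$\rho^*=\sup_{S\text{ admissible}}\ \min_{\delta\in\Delta,\ i\in[n]}\big\langle \tfrac12\delta+Z_i,\ u^S_\delta\big\rangle .\tag{1}$$

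**Definition 1.** The dataset is *separable* if $\rho^*>0$.

Since $\Delta=-\Delta$, the matrix $S$ has positive margin exactly when all the samples lie in
$$A_S=\big\{z:\ |\langle z,u^S_\delta\rangle|<\tfrac12\langle\delta,u^S_\delta\rangle\text{ for all }\delta\in\Delta\big\}.\tag{2}$$
The translates $x+A_S$, $x\in C$, are disjoint. Indeed, $\delta=z'-z$ with $z,z'\in A_S$ would give $\langle\delta,u_\delta^S\rangle<\langle\delta,u_\delta^S\rangle$.

## III. A Packing Inequality

Define
$$\underline R(P)=\begin{cases}\dfrac P{2e},&P\le e,\\[2mm] \frac12\log P,&P\ge e,\end{cases}\qquad
\overline R(P)=\begin{cases}\min\Big\{\dfrac{3P}{16},\ \dfrac{P}{4\sqrt2}+\dfrac12\log\dfrac{2\sqrt2}e\Big\},&P\le2\sqrt2,\\[2mm] \frac12\log P,&P\ge2\sqrt2.\end{cases}$$
Both functions are continuous and strictly increasing. They coincide for $P\ge2\sqrt2$, and $\overline R\le\frac{3e}8\underline R$ everywhere.

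**Theorem 2.** *Let $C\subset\mathbb R^d$ have $m$ points, with $\frac1m\sum_{x\in C}\|x\|^2\le dP$. Let $A$ be a Borel set with $\gamma(A)>0$ whose translates $x+A$, $x\in C$, are disjoint. Then, for every $\eta\in(0,1)$,*
$$\log m\le d\,\overline R\Big(\frac P{1-\eta}\Big)+\frac1\eta\log\frac1{\gamma(A)}+\log2.\tag{3}$$

The derivation has five steps, which are proved in Appendix A.

*Step 1 – smoothing the set:* Call $F$ a *packing function* for $C$ if it is bounded below by a positive constant, has bounded derivatives of every order, and satisfies
$$\sum_{x\in C}F(x-y)\le1\quad\text{for all }y.\tag{4}$$
Its *loss* is $\ell(F)=-\mathbb E\log F(G)$.

**Claim 3.** *Under the assumptions of Theorem 2, the set $C/\sqrt{1-\eta}$ has a packing function of loss at most $\eta^{-1}\log(1/\gamma(A))+\log2$.*

From here on, $C$ is any finite set with a packing function $F$. We bound its largest Gaussian mass,
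$$\Theta(s)=\max_{y}\ \log\sum_{x\in C}e^{-\|x-y\|^2/(2s)} .$$

*Step 2 – a sub-Gaussian input:* Fix $s>0$ and translate $C$ so that the maximum is attained at $y=0$. This preserves (4). Draw $X\in C$ with probabilities proportional to $e^{-\|x\|^2/(2s)}$, and put $\xi=X/\sqrt s$. The choice of center yields a property familiar from lattices [18].

**Claim 4.** *The vector $\xi$ is $1$-sub-Gaussian, and $\Theta(s)=H(X)-\frac12\mathbb E\|\xi\|^2$.*

*Step 3 – splitting a codeword in two:* Write $X=Y_++Y_-$, where $Y_\pm=\frac{\sqrt s}2(\xi\pm G)$. The two halves have the same law. We treat $Y_-$ as an observation and $Y_+$ as the noise to be removed from it. Let $g_\tau=-\log(F*\varphi_\tau)$, with $g_0=-\log F$.

**Claim 5.** *For every $b>0$,*
$$\Theta(s)\le\mathbb E\,g_b(Y_+)-\mathsf D(\xi+G\,\|\,\gamma).\tag{5}$$

Since $Y_+$ is not Gaussian, the first term may exceed $\ell(F)$. The next two steps show that the negative term compensates for this.

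*Step 4 – an improved logarithmic Sobolev inequality:* The usual inequality is $\mathsf D\le\frac12\mathsf J$, with equality for translates of $\gamma$. Sub-Gaussianity improves the constant, uniformly in the dimension.

**Lemma 6.** *Let $t\ge1$, and let $\nu$ be a finite mixture of Gaussians with covariance $\sigma^2I$, where $0<\sigma^2<t$. If $\nu$ is $t$-sub-Gaussian, then*
$$\mathsf D(\nu\|\gamma)\le\frac t{2(1+t)}\,\mathsf J(\nu\|\gamma).\tag{6}$$

*Step 5 – interpolation:* We deform $G$ into $Y_+$ along a rescaled Ornstein–Uhlenbeck path, while $F$ follows the heat flow. The growth of $\mathbb Eg_\tau$ is controlled by Fisher information along the path, which Lemma 6 compares with the relative entropy in (5).

**Proposition 7.** *If $F$ is a packing function for $C$, then*
$$\Theta(8/3)\le\ell(F),\qquad\text{and}\qquad\Theta(s)\le\ell(F)+\frac d2\log\frac se\quad\text{for }s\ge2\sqrt2.\tag{7}$$

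## IV. Separability and Margin Bounds

**Theorem 8.** *Fix $P,R>0$. There are $K,c>0$, depending only on $P$ and $R$, such that the following hold for all large $d$.*

1. *If $R>\overline R(P)$, then for every $(d,R,P)$ codebook and every $n\ge Kd\log d$, the dataset is separable with probability at most $e^{-cd}$.*
2. *If $R<\underline R(P)$, then there is a $(d,R,P)$ codebook whose dataset is separated by $S=I$ with probability at least $1-ne^{-cd}$. If $P\ge e$, its minimum distance can be taken to be at least $\sqrt d$.*

*Proof outline:* Above the threshold, Theorem 2 makes $\gamma(A_S)$ exponentially small for every fixed $S$. The learner, however, picks $S$ after seeing the samples, and $S$ may be arbitrarily ill-conditioned. We therefore discretize the normals $u_\delta^S$ rather than the matrix, and show that $e^{O(d^2\log d)}$ matrices represent all the others. A union bound gives the first part. The second part uses a lattice, which for $P<e$ occupies only a fraction $P/e$ of the coordinates.

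*The number of samples:* The condition on $n$ in the first part is necessary up to a factor of order $\log d$. If $n<d$, let $S$ project onto the orthogonal complement of the samples. Almost surely $S$ is admissible and separates the dataset, whatever the rate.

*Comparison to channel capacity:* Reliable communication at rate $R$ needs an SNR of $e^{2R}-1$. For $R\ge\frac34\log2$, Theorem 8 shows that the threshold SNR for separability is exactly $e^{2R}$. As $R\to0$, the ratio of the two requirements is asymptotically between $8/3$ and $e$, which lies between 4.25 and 4.35 dB. Moreover, $\overline R(P)<\frac12\log(1+P)$ for all $P>0$. Hence a code operating close enough to capacity must be trained above its operating SNR if its dataset is to be separable.

The next result limits the margin (1) itself, and with it every tightening of the lower bound in [1, Claim 3].

**Corollary 9.** *Let $R\ge\frac34\log2$, $r=\sqrt P\,e^{-R}>1$ and $0<\epsilon<r-1$. There are $K,c>0$ such that, for large $d$ and $Kd\log d\le n\le e^{cd}$, each of the following holds with probability at least $1-e^{-cd}$:*
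$$\rho^*\le(r-1+\epsilon)\sqrt d\quad\text{for any given }(d,R,P)\text{ codebook},$$
$$\rho^*\ge\tfrac12(r-1-\epsilon)\sqrt d\quad\text{for a suitable }(d,R,P)\text{ codebook}.$$

The regularized rule of [1] has slack variables, and remains defined when the dataset is not separable. Our results do not limit the rate at which its average error probability can vanish. They do force exponentially many slack variables to be large.

**Corollary 10.** *Let $R>R'>\overline R(P)$. There are $K,c>0$ such that the following holds for large $d$, every $(d,R,P)$ codebook and $n\ge Kd\log d$. With probability at least $1-2e^{-cd}$, for every positive semidefinite $S$, at least $\frac12\lfloor m/\lceil e^{dR'}\rceil\rfloor$ of the hinge losses*
$$\max\Big\{0,\ 1-\big(\tfrac12(x-x')+Z_i\big)^TS(x-x')\Big\},\qquad x\ne x',\ i\in[n],$$
*are at least $1$.*

## V. Summary and Future Research

For Gaussian noise and training SNR at least $2\sqrt2$, no codebook keeps the dataset separable at a higher rate than lattice codes do. For smaller SNR, a gap of under 2% remains. We conjecture that $\underline R$ is the threshold throughout, which would follow from the inequality $\Theta(e)\le\ell(F)$.

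Two further questions remain. One is the threshold when $n$ is a fixed multiple of $d$, where the learner can still exploit the particular samples. The other is the factor of two in Corollary 9, which at high SNR is tied to the density of sphere packings.

## Appendix A: Proofs for Section III

### A. Proofs of the Claims

*Proof of Claim 3:* If $x-y=z\in A$ and $x'-y=z'\in A$, then $x+z'=x'+z$, so $x=x'$. Hence $\sum_x1_A(x-y)\le1$. Let
$$Tf(z)=\mathbb Ef\big(\sqrt{1-\eta}\,z+\sqrt\eta\,G'\big).$$
Then $T1_A$ satisfies (4) for $C/\sqrt{1-\eta}$, and has bounded derivatives of every order. Borell's inequality [12], with exponents $\eta$ and $0$, states that $\mathbb E\log Tf(G)\ge\eta^{-1}\log\mathbb E[f(G)^\eta]$ for bounded $f\ge0$. Thus $F=\frac12T1_A+\frac1{2m}$ is as required. ∎

*Proof of Claim 4:* Completing the square and using the maximality of $y=0$,
$$\mathbb Ee^{\langle w,X\rangle}=e^{s\|w\|^2/2}\,e^{-\Theta(s)}\sum_{x}e^{-\|x-sw\|^2/(2s)}\le e^{s\|w\|^2/2}.$$
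The entropy identity follows from $-\log\mathbb P[X=x]=\Theta(s)+\|x\|^2/(2s)$. ∎

*Proof of Claim 5:* Convolution preserves (4), so $x\mapsto e^{-g_b(x-y)}$ has total mass at most one on $C$ for every $y$. By Gibbs' inequality,
$$H(X\mid Y_-)\le\mathbb Eg_b(X-Y_-)=\mathbb Eg_b(Y_+).$$
Also, $I(X;Y_-)=I(\xi;\xi+G)=\frac12\mathbb E\|\xi\|^2-\mathsf D(\xi+G\|\gamma)$. Add the two relations and use Claim 4. ∎

### B. Proof of Lemma 6

We use [14, Th. 1]. Suppose that a centered law $\mu$ with finite Fisher information satisfies the Poincaré inequality
$$\operatorname{Var}_\mu(\chi)\le t\int\|\nabla\chi\|^2d\mu\quad\text{for all smooth }\chi.\tag{8}$$
Then $\mathsf D(\mu\|\gamma)\le\frac{c_t}2\mathsf J(\mu\|\gamma)$, where $c_t=t(t-1-\log t)/(t-1)^2$ and $c_1=\frac12$. For $t\ge1$, the bound $\log t\ge2(t-1)/(t+1)$ gives $c_t\le t/(1+t)$. So (6) holds for centered laws satisfying (8). We reduce the lemma to this case.

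Let $\mathcal M$ be the set of probability densities $\mu$ with $\sqrt\mu\in H^1(\mathbb R^d)$ and finite second moment $m_2(\mu)$. Define the translation invariant functional $\mathcal E(\mu)=h(\mu)+\frac t2\mathsf J(\mu)$. We have
$$\mathsf J(\mu\|\gamma)=\mathsf J(\mu)-2d+m_2(\mu),\qquad \mathsf D(\mu\|\gamma_a)=-h(\mu)+\frac d2\log(2\pi a)+\frac{m_2(\mu)}{2a}.$$
Hence, for a constant $k_0$ depending only on $d$ and $t$,
$$\frac t2\mathsf J(\mu\|\gamma)-(1+t)\mathsf D(\mu\|\gamma)=\mathcal E(\mu)-t\,\mathsf D(\mu\|\gamma_t)-k_0.\tag{9}$$
Put $f=d\nu/d\gamma_t$ and
$$\mathcal L(\mu)=\mathcal E(\mu)-t\int\log f\,d\mu .$$
By (9), the lemma is equivalent to $\mathcal L(\nu)\ge k_0$. We show that $\min_{\mathcal M}\mathcal L\ge k_0$.

*A minimizer exists.* Since $\sigma^2<t$, there are $c_0,C_0>0$ with
$$-C_0(1+\|y\|^2)\le\log f(y)\le C_0-c_0\|y\|^2.$$
Stam's inequality [19] gives $h(\mu)\ge\frac d2\log(2\pi ed/\mathsf J(\mu))$. Therefore $\mathcal L$ is bounded below, and $\mathsf J$ and $m_2$ are bounded along a minimizing sequence $\mu_k=\psi_k^2$, $\psi_k\ge0$.

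By Rellich's theorem and the moment bound, a subsequence of $\psi_k$ converges weakly in $H^1$, in $L^2$, and almost everywhere. By the Sobolev and Hölder inequalities, it is bounded in $L^p$ for all $p$ in a neighborhood of $2$. By interpolation, it converges in $L^{2\pm\varepsilon}$ for some small $\varepsilon>0$. Since $|\psi^2\log\psi^2|\le C_\varepsilon(\psi^{2-\varepsilon}+\psi^{2+\varepsilon})$, the entropies converge. The term $\mathsf J=4\|\nabla\psi\|_2^2$ is weakly lower semicontinuous, and Fatou's lemma applies to $-\log f$. So the limit $\mu$ belongs to $\mathcal M$ and minimizes $\mathcal L$.

*The minimizer satisfies (8).* Let $\chi$ be smooth and bounded, with bounded gradient and $\int\chi\,d\mu=0$. For small $|\varepsilon|$, the density $\mu_\varepsilon=(1+\varepsilon\chi)\mu$ lies in $\mathcal M$. Up to terms affine in $\varepsilon$,
$$\mathcal L(\mu_\varepsilon)=-\int(1+\varepsilon\chi)\log(1+\varepsilon\chi)\,d\mu+\frac{t\varepsilon^2}2\int\frac{\|\nabla\chi\|^2}{1+\varepsilon\chi}\,d\mu .$$
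The second derivative at $0$ is nonnegative, so $\int\chi^2d\mu\le t\int\|\nabla\chi\|^2d\mu$. Truncation extends this to (8).

*Conclusion.* Let $w$ be the mean of $\mu$. Apply (6) and (9) to the centered translate of $\mu$. This gives
$$\mathcal E(\mu)\ge k_0+t\,\mathsf D\big(\mu\,\|\,\mathcal N(w,tI)\big).$$
By the Donsker–Varadhan inequality,
$$\mathcal L(\mu)\ge k_0-t\log\int f\,d\mathcal N(w,tI)=k_0-t\log\int e^{\langle w,y\rangle/t-\|w\|^2/(2t)}\,d\nu(y).$$
The last integral is at most one because $\nu$ is $t$-sub-Gaussian. Hence $\mathcal L(\nu)\ge\mathcal L(\mu)\ge k_0$. ∎

### C. Proof of Proposition 7

Let $j\in\{1,2\}$, $W=(\xi+G)/\sqrt j$, and $W_\theta=\sqrt\theta\,W+\sqrt{1-\theta}\,G'$ for $\theta\in[0,1]$. Let $f_\theta$ be the density of $W_\theta$ with respect to $\gamma$. Write
$$V_\theta=\nabla\log f_\theta(W_\theta),\qquad\mathsf D_\theta=\mathsf D(W_\theta\|\gamma),\qquad\mathsf J_\theta=\mathbb E\|V_\theta\|^2.$$
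The Ornstein–Uhlenbeck equation and de Bruijn's identity read
$$\frac d{d\theta}\mathbb E\chi(W_\theta)=\frac1{2\theta}\mathbb E\langle\nabla\chi(W_\theta),V_\theta\rangle,\qquad\frac{d\mathsf D_\theta}{d\theta}=\frac{\mathsf J_\theta}{2\theta}.\tag{10}$$

We will choose smooth functions $v(\tau)>0$ and increasing $\theta(\tau)$ on $[0,b]$, with
$$v(0)=1,\quad\theta(0)=0,\quad v(b)=js/4,\quad\theta(b)=1.$$
Then $\Phi(\tau)=\mathbb Eg_\tau(\sqrt v\,W_\theta)$ is continuous, with $\Phi(0)=\ell(F)$ and $\Phi(b)=\mathbb Eg_b(Y_+)$. The derivatives of $g_\tau$ are bounded and $W_\theta$ is a finite Gaussian mixture. This justifies the differentiations and integrations by parts below for $\tau>0$.

The heat equation gives $\partial_\tau g_\tau=\frac12\operatorname{tr}\nabla^2g_\tau-\frac12\|\nabla g_\tau\|^2$. With all derivatives of $g_\tau$ evaluated at $\sqrt v\,W_\theta$, integration by parts gives
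$$\mathbb E\operatorname{tr}\nabla^2g_\tau=v^{-1/2}\,\mathbb E\langle\nabla g_\tau,W_\theta-V_\theta\rangle.$$
Let a dot denote $d/d\tau$, and put
$$\omega=\frac{v\dot\theta}\theta,\qquad B=\frac{(1+\dot v)W_\theta+(\omega-1)V_\theta}{2\sqrt v}.$$
Combining these identities with (10),
$$\dot\Phi=\mathbb E\Big[\langle\nabla g_\tau,B\rangle-\tfrac12\|\nabla g_\tau\|^2\Big]\le\tfrac12\mathbb E\|B\|^2.\tag{11}$$
By (10), the Fisher information term in (11) is
$$\frac{(\omega-1)^2}{8v}\mathsf J_\theta=\lambda\,\dot{\mathsf D}_\theta,\qquad\text{where }\lambda=\frac{(\omega-1)^2}{4\omega}.$$

In both cases below, $\lambda$ is positive and decreasing. We will also find a function $\zeta(\tau)$ with
$$\mathsf D_{\theta(\tau)}\le\zeta(\tau)\mathsf D_1,\qquad\zeta(b)=1,\qquad\lim_{\tau\downarrow0}\lambda\zeta=0,\qquad\int_0^b\lambda\dot\zeta\,d\tau=1.\tag{12}$$
Integrating by parts twice then gives
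$$\int_0^b\lambda\dot{\mathsf D}_\theta\,d\tau=\lambda(b)\mathsf D_1+\int_0^b(-\dot\lambda)\mathsf D_\theta\,d\tau\le\mathsf D_1\int_0^b\lambda\dot\zeta\,d\tau=\mathsf D_1.\tag{13}$$

*The case $s=8/3$.* Take
$$j=1,\qquad b=\tfrac13,\qquad v=1-\tau,\qquad\theta=\frac{2\tau}{1-\tau}.$$
Then $\omega=1/\tau$ and $\lambda=(1-\tau)^2/(4\tau)$. By Claim 4, $W_\theta$ is $(1+\theta)$-sub-Gaussian, and its mixture components have variance $1$. Lemma 6 and (10) give
$$\frac{d\mathsf D_\theta}{d\theta}\ge\frac{2+\theta}{\theta(1+\theta)}\,\mathsf D_\theta,$$
so $(1+\theta)\mathsf D_\theta/\theta^2$ is nondecreasing. Take $\zeta=2\theta^2/(1+\theta)=8\tau^2/(1-\tau^2)$. Then $\lambda\dot\zeta=4/(1+\tau)^2$, whose integral over $[0,\frac13]$ is $1$, and (12) holds.

Since $1+\dot v=0$, (11) and (13) yield
$$\mathbb Eg_b(Y_+)\le\ell(F)+\mathsf D(\xi+G\|\gamma).$$
Claim 5 now gives $\Theta(8/3)\le\ell(F)$.

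*The case $s=2\sqrt2$.* Take
$$j=2,\qquad b=\sqrt2-1,\qquad v=1+\tau,\qquad\theta=\sqrt2\,(v-1/v).$$
Then $\omega=(v^2+1)/(v^2-1)$ and $\lambda=1/(v^4-1)$. Here $W_\theta$ is $1$-sub-Gaussian, and its components have variance $1-\theta/2$. Lemma 6 and (10) show that $\mathsf D_\theta/\theta^2$ is nondecreasing. Take $\zeta=\theta^2$. Then $\lambda\dot\zeta=4/v^3$, whose integral over $v\in[1,\sqrt2]$ is $1$, and (12) holds.

Let $M=\mathbb E\|W\|^2-d$. Then $\mathbb E\|W_\theta\|^2=d+\theta M$ and $\mathbb E\langle W_\theta,V_\theta\rangle=\theta M$. Therefore
$$\tfrac12\mathbb E\|B\|^2=\frac d{2v}+\frac{\dot\theta M}2+\lambda\dot{\mathsf D}_\theta,$$
and (11) and (13) yield
$$\mathbb Eg_b(Y_+)\le\ell(F)+\frac d2\log\sqrt2+\frac M2+\mathsf D_1 .$$
On the other hand,
$$\mathsf D(\xi+G\|\gamma)=\mathsf D(W\|\gamma_{1/2})=\mathsf D_1+\frac M2+\frac d2\log\frac e2 .$$
Claim 5 gives $\Theta(2\sqrt2)\le\ell(F)+\frac d2\log(2\sqrt2/e)$.

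*The case $s>2\sqrt2$.* The last bound says that $\sum_x\varphi_{2\sqrt2}(x-y)\le e^{\ell(F)}(2\pi e)^{-d/2}$ for all $y$. Convolving with $\varphi_{s-2\sqrt2}$ gives the same bound for $\sum_x\varphi_s(x-y)$, which is (7). ∎

### D. Proof of Theorem 2

Put $P'=P/(1-\eta)$ and consider the set $C/\sqrt{1-\eta}$. By Jensen's inequality, $\Theta(s)\ge\log m-dP'/(2s)$. Apply Claim 3 and Proposition 7. If $P'\ge2\sqrt2$, take $s=P'$. Otherwise take the better of $s=8/3$ and $s=2\sqrt2$. ∎

## Appendix B: Proofs for Section IV

### A. Discretizing the Normals

The next lemma uses a maximum volume basis, also called a barycentric spanner [20].

**Lemma 11.** *Let $\varepsilon\in(0,1)$ and $N=\lceil2d/\varepsilon\rceil$. There is a set $\mathcal S$ of admissible matrices, with*
$$|\mathcal S|\le|\Delta|^d\,(5N)^{d^2}\,(2|\Delta|d^2N+1)^d,$$
*such that every admissible $S$ has an $S'\in\mathcal S$ with $\max_\delta\|u^S_\delta-u^{S'}_\delta\|\le\varepsilon$.*

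*Proof:* Let $k=\dim\operatorname{Span}\Delta$. Given $S$, choose $\delta_1,\dots,\delta_k\in\Delta$ to maximize the volume spanned by the vectors $\delta_l/\sigma_l$, where $\sigma_l=\|S\delta_l\|$. Expand each $\delta\in\Delta$ as $\sum_la_l(\delta)\delta_l$. Maximality and Cramer's rule give $|a_l(\delta)|\sigma_l\le\|S\delta\|$. Put
$$c_l(\delta)=\frac{a_l(\delta)\sigma_l}{\max_j|a_j(\delta)|\sigma_j}\in[-1,1],\qquad w_\delta=\sum_lc_l(\delta)\,u^S_{\delta_l}.$$
Then $w_\delta$ is a positive multiple of $S\delta$, and $\|w_\delta\|\ge1$.

Fix a partition of the unit sphere into at most $(5N)^d$ cells of diameter at most $1/N$. The *type* of $S$ consists of:

- the tuple $(\delta_1,\dots,\delta_k)$;
- the cell containing each $u^S_{\delta_l}$;
- the signs of $N|a_l(\delta)|\sigma_l-q|a_j(\delta)|\sigma_j$, for $\delta\in\Delta$, $l,j\in[k]$ and $q\in[N]$.

For a fixed tuple, the last item involves $L\le|\Delta|d^2N$ linear forms in $(\sigma_1,\dots,\sigma_k)$. These have at most $\sum_{i\le k}2^i\binom Li\le(2L+1)^k$ sign patterns. So the number of types obeys the stated bound. Let $\mathcal S$ contain one matrix of each type.

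If $S$ and $S'$ have the same type, the comparisons with $q=N$ show that they share a maximizing index $j$ for each $\delta$. The other comparisons then give $|c_l(\delta)-c_l'(\delta)|\le1/N$. Hence $\|w_\delta-w'_\delta\|\le2k/N\le\varepsilon$. Normalization is $1$-Lipschitz on $\{\|w\|\ge1\}$, which completes the proof. ∎

### B. Proof of Theorem 8

*Converse.* Removing codewords or samples preserves separability. We may therefore take $m=\lceil e^{dR}\rceil$ and $n=\lceil Kd\log d\rceil$.

Choose $\kappa>1$ and $\eta\in(0,1)$ with $\overline R(\kappa^2P/(1-\eta))<R$. The translates of $\kappa A_S$ by $\kappa C$ are disjoint. By Theorem 2, there is $c_1>0$ such that, for large $d$,
$$\gamma(\kappa A_S)\le e^{-c_1d}\quad\text{for every admissible }S.\tag{14}$$
Apply Lemma 11 with
$$\varepsilon=\frac{\kappa-1}{2\sqrt d\,(2+\kappa\sqrt P)}.$$
Since $|\Delta|\le m^2$, we have $\log|\mathcal S|\le K_1d^2\log d$, where $K_1$ depends only on $P$ and $R$.

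Let $\mathcal G$ be the event that $\|Z_i\|\le2\sqrt d$ for all $i$, and that $\sum_i\langle Z_i,u\rangle^2\ge n/4$ for all unit vectors $u$. The least singular value of an $n\times d$ standard Gaussian matrix is below $\sqrt n-\sqrt d-a$ with probability at most $e^{-a^2/2}$ [21, Th. II.13]. Together with Gaussian concentration, this gives $\mathbb P[\mathcal G^c]\le ne^{-d/2}+e^{-n/32}$ for $n\ge16d$.

Suppose that $\mathcal G$ holds and that $S$ separates the dataset. By (2),
$$\beta_\delta:=\tfrac12\langle\delta,u^S_\delta\rangle>\max_i|\langle Z_i,u^S_\delta\rangle|\ge\tfrac12 .$$
Let $S'\in\mathcal S$ approximate $S$. Using $\|\delta\|\le2\sqrt{dP}$ and the choice of $\varepsilon$,
$$|\langle Z_i,u^{S'}_\delta\rangle|<\beta_\delta+2\varepsilon\sqrt d\le\kappa\big(\beta_\delta-\varepsilon\sqrt{dP}\big)\le\frac\kappa2\langle\delta,u^{S'}_\delta\rangle .$$
Thus all the samples lie in $\kappa A_{S'}$. The set $\mathcal S$ does not depend on the samples, so (14) gives
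$$\mathbb P[\text{separable}]\le\mathbb P[\mathcal G^c]+e^{K_1d^2\log d-c_1dn}.$$
Taking $K=2K_1/c_1$ proves the first part.

*Achievability.* We follow [4]–[6]. The Minkowski–Hlawka theorem (see [6]) applies to any compactly supported Riemann integrable function $\phi$ on $\mathbb R^k$, $k\ge2$. For all $V,\varepsilon>0$, it provides a lattice $\Lambda$ of covolume $V$ with
$$\sum_{x\in\Lambda\setminus\{0\}}\phi(x)\le V^{-1}\int\phi+\varepsilon.$$

Let $R_1<\frac12\log P_1$, and choose $1<\alpha<\alpha'$ with $R_1<\frac12\log(P_1/\alpha')$. Let $\mathcal B_a\subset\mathbb R^k$ be the centered ball of radius $\sqrt{ka}$. With $G$ standard Gaussian in $\mathbb R^k$, take
$$V=\operatorname{vol}\mathcal B_{\alpha'},\qquad\phi(x)=1_{\mathcal B_\alpha}(x)+\mathbb P[G\in\mathcal B_\alpha,\ G-x\in\mathcal B_\alpha].$$
We obtain a lattice with $\sum_{x\ne0}\phi(x)\le3(\alpha/\alpha')^{k/2}$, which is below one for large $k$. Its minimum distance therefore exceeds $\sqrt k$. Moreover,
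$$\mathbb P\big[\exists x\in\Lambda\setminus\{0\}:\ \langle G,x\rangle\ge\tfrac12\|x\|^2\big]\le\mathbb P[G\notin\mathcal B_\alpha]+3(\alpha/\alpha')^{k/2},$$
which is exponentially small. Averaging over translations, some coset of $\Lambda$ has at least $(P_1/\alpha')^{k/2}\ge e^{kR_1}$ points in $\mathcal B_{P_1}$. These form the codebook, and their differences lie in $\Lambda$.

For $P\ge e$, take $(k,R_1,P_1)=(d,R,P)$. For $P<e$, take $k=\lfloor dP/e\rfloor$, $P_1=e$ and $R_1\in(eR/P,\frac12)$, and pad the codewords with zeros. In both cases $\gamma(A_I)\ge1-e^{-cd}$ for large $d$. A union bound over the samples completes the proof. ∎

### C. Proofs of the Corollaries

*Proof of Corollary 9:* Since $e^{2R}\ge2\sqrt2$, we have $\overline R(P/r^2)=\underline R(P/r^2)=R$.

For the upper bound, let $\kappa=r+\epsilon/2$ and keep only the first $\lceil Kd\log d\rceil$ samples. Except with exponentially small probability, all of them satisfy $(\kappa-1)\|Z_i\|\le(r-1+\epsilon)\sqrt d$. If some $S$ has margin above $(r-1+\epsilon)\sqrt d$, it follows that $\langle\frac12\delta+\kappa Z_i,u^S_\delta\rangle>0$ for all $\delta$ and all these samples. Then the dataset of $C/\kappa$ is separable. As $\overline R(P/\kappa^2)<R$, Theorem 8 shows that this is exponentially unlikely.

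For the lower bound, let $\kappa=r-\epsilon$. Take the $(d,R,P/\kappa^2)$ codebook $C'$ from the second part of Theorem 8, and let $C=\kappa C'$. Suppose that $S=I$ separates the dataset of $C'$. Then, for each difference $\delta'$ of $C'$,
$$\Big\langle\frac{\kappa\delta'}2+Z_i,\ \frac{\delta'}{\|\delta'\|}\Big\rangle>\frac{\kappa-1}2\|\delta'\|\ge\frac{r-1-\epsilon}2\sqrt d .$$
Decreasing $c$ gives the stated probability. ∎

*Proof of Corollary 10:* Form $L=\lfloor m/\lceil e^{dR'}\rceil\rfloor$ disjoint subcodes of size $\lceil e^{dR'}\rceil$. By Theorem 8, each is separable with probability at most $e^{-cd}$. By Markov's inequality, with probability at least $1-2e^{-cd}$, at least $L/2$ of them are not separable. For any $S$, each such subcode has a difference $\delta$ and an index $i$ with $(\frac12\delta+Z_i)^TS\delta\le0$. The corresponding hinge loss is at least one. ∎

## References

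[1] A. Tsvieli and N. Weinberger, "Learning maximum margin channel decoders," arXiv:2203.06615, 2022.

[2] N. Weinberger, "Generalization bounds and algorithms for learning to communicate over additive noise channels," arXiv:2111.08253, 2021.

[3] H. Kim, Y. Jiang, R. Rana, S. Kannan, S. Oh, and P. Viswanath, "Communication algorithms via deep learning," arXiv:1805.09317, 2018.

[4] R. de Buda, "The upper error bound of a new near-optimal code," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[5] G. Poltyrev, "On coding without restrictions for the AWGN channel," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[6] H.-A. Loeliger, "Averaging bounds for lattices and linear codes," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[7] U. Erez and R. Zamir, "Achieving $\frac12\log(1+\mathrm{SNR})$ on the AWGN channel with lattice encoding and decoding," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[8] N. di Pietro, G. Zémor, and J. J. Boutros, "LDA lattices without dithering achieve capacity on the Gaussian channel," arXiv:1603.02863, 2016.

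[9] A. Campello, D. Dadush, and C. Ling, "AWGN-goodness is enough: Capacity-achieving lattice codes based on dithered probabilistic shaping," arXiv:1707.06688, 2017.

[10] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[11] K.-M. Chung, D. Dadush, F.-H. Liu, and C. Peikert, "On the lattice smoothing parameter problem," arXiv:1412.7979, 2014.

[12] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[13] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," arXiv:1812.10129, 2018.

[14] M. Fathi, E. Indrei, and M. Ledoux, "Quantitative logarithmic Sobolev inequalities and stability estimates," *Discrete Contin. Dyn. Syst.*, vol. 36, 2016.

[15] R. Eldan, J. Lehec, and Y. Shenfeld, "Stability of the logarithmic Sobolev inequality via the Föllmer process," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 56, 2020.

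[16] O. S. Rothaus, "Diffusion on compact Riemannian manifolds and logarithmic Sobolev inequalities," *J. Funct. Anal.*, vol. 42, 1981.

[17] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.

[18] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, vol. 296, 1993.

[19] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control*, vol. 2, 1959.

[20] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. Elsevier, 2001.
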